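# ON THE NUMBER OF FACETS OF THE b-CLIQUE POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $b$-clique polytope $CP_b^n$ is spanned by the node and edge incidence vectors of the cliques with at most $b$ nodes in the complete graph $K_n$. Its facets supply the cuts for linear and Lagrangian relaxations of the edge-weighted clique problem. We ask how many facets there are to be found.

For every fixed $b\ge4$ and $n\to\infty$, we show that the number of facets lies between $\big(\binom{b-1}{2}-o(1)\big)^{\binom n2}$ and $\big(\binom b2+o(1)\big)^{\binom n2}$. Thus the base of the exponential growth is determined up to a factor $1+O(1/b)$. We also extend a generalized clique inequality of Hunting, Faigle and Kern to a large explicit class of facets. Together, the two constructions show that the number of facets is $2^{\Theta(n^2\log b)}$ uniformly for $4\le b\le n$.

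*Mathematics Subject Classification.* 90C27, 90C57, 52B05.

*Key words and phrases.* clique polytope, Boolean quadric polytope, facet, lifting, covering polyhedron.

## 1. Introduction

Let the nodes and edges of the complete graph $K_n=(V,E)$ carry real weights. The edge-weighted clique problem asks for a clique of largest total weight with at most $b$ nodes. It amounts to linear optimization over the $b$-clique polytope $CP_b^n$, which for $b=n$ is the Boolean quadric polytope of Padberg [1989].

Classes of facets of $CP_b^n$ have been described by Park *et al.* [1996], Mehrotra [1997], Macambira and de Souza [2000], Sørensen [2004] and Djeumou Fomeni [2015]. Hunting, Faigle and Kern [2001] introduced the $i$-clique and generalized clique inequalities. They also proved a Lifting Theorem that carries suitable facets to larger graphs by *canonical extension*, *i.e.*, by adding zero coefficients. For fixed $b$, the classes listed in their paper have $2^{O(n)}$ members.

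We investigate how far such a list can be extended. Let $f(n,b)$ denote the number of facets of $CP_b^n$. Our main result is that, for every fixed $b\ge4$,

$$\binom{b-1}{2}\ \le\ \liminf_{n\to\infty}f(n,b)^{1/\binom n2}\ \le\ \limsup_{n\to\infty}f(n,b)^{1/\binom n2}\ \le\ \binom b2. \tag{1}$$

The lower bound for $b+1$ is exactly the upper bound for $b$. We are not aware of a published estimate of this growth rate. We do not prove that the limit exists.

Facet numbers have been studied mainly for arbitrary 0/1-polytopes (see Ziegler [2000]). Volume arguments give a factorial upper bound in the dimension (Fleiner *et al.* [2000]), and our upper bound is of this standard kind. Superexponential lower bounds are known for random polytopes (Bárány and Pór [2001], Friedland [2026]). Closest to our work, Castillo and Ferroni [2026] use a few auxiliary coordinates to construct 0/1-polytopes with almost factorially many facets. In these results the polytope may be chosen freely. Here it is prescribed and has only polynomially many vertices, each with a bounded number of ones.

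The paper is arranged as follows. Section 2 contains the upper bound. In Section 3, we show that a few extra nodes can prescribe many coefficients of a facet, and we present an explicit class of facets. In Section 4, we construct covering polyhedra with many vertices. In Section 5, we turn these vertices into facets of $CP_b^n$. Each covering constraint uses up one node of a clique, which explains the $b-1$ in (1).

## 2. The b-clique polytope

For $C\subseteq V$, let $x^C$ be the incidence vector of $C$, and $y^C$ that of the set $E(C)$ of edges inside $C$. Then

$$CP_b^n=\operatorname{conv}\{(x^C,y^C)\mid C\subseteq V,\ |C|\le b\}.$$

We put $d=\binom n2$. For $b\ge2$, the polytope has full dimension $D=d+n$. Given any vector $\mu$ indexed by edges, we write $\mu(C)=\sum_{e\in E(C)}\mu_e$.

**Proposition 2.1.** *For all $n,b\ge2$, we have $f(n,b)\le(D+1)^{n+1}\binom b2^{d}$.*

*Proof.* Triangulate $CP_b^n$ without new vertices. Each $D$-simplex has volume at least $1/D!$ and has $D+1$ facets. Each facet of $CP_b^n$ contains a facet of some simplex. Hence $f(n,b)\le(D+1)!\operatorname{vol}(CP_b^n)$. Since $0\le x\le1$, $y\ge0$ and $y(V)\le\binom b2$ hold on $CP_b^n$, its volume is at most $\binom b2^d/d!$. □

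**2.1. Relationship with the cliques of a graph.** Let $G$ be a graph on a subset of $V$. We call a clique of $G$ *full* if it has exactly $b$ nodes. Let $Q(G)$ be the convex hull of the incidence vectors of the full cliques. This is the face of $CP_b^n$ given by $\sum_ix_i=b$ and $y_e=0$ for all non-edges $e$ of $G$. A face never has more facets than the polytope itself, so $Q(G)$ has at most $f(n,b)$ facets.

On $Q(G)$, we have $(b-1)x_i=\sum_{e\ni i}y_e$ and $y(V)=\binom b2$. Hence every affine function on $Q(G)$ is given, on the vertices, by $C\mapsto\mu(C)$ for some weighting $\mu$ of the edges of $G$.

## 3. New facets for the b-clique polytope

From now on, we assume $b\ge4$. It is classical that simultaneous liftings of a facet correspond to vertices of a polyhedron (Zemel [1978]; see Sherali *et al.* [1995] for the Boolean quadric polytope). We want the freedom to choose the coefficients from which the lifting starts. We obtain it by encoding linear equations in cliques, in the spirit of Průša and Werner [2015].

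**Lemma 3.1.** *If an edge weighting $\mu$ of $K_{b+2}$ has $\mu(C)=0$ for all sets $C$ of $b$ nodes, then $\mu=0$.*

*Proof.* Adding all the equations shows that the total weight is zero. Let $\sigma_u$ be the weight of the edges at $u$, so that $\sum_u\sigma_u=0$. The equation for the complement of $\{u,v\}$ reads $\mu_{uv}=\sigma_u+\sigma_v$. Summing over $v\ne u$ gives $\sigma_u=b\sigma_u$. So $\sigma=0$, and hence $\mu=0$. □

Let the edge set of a graph $G$ be partitioned into a set $F$ of *free* edges and a set $E_0$ of *prescribed* edges, and let $c\in\mathbb Z^{E_0}$. For integers $s,M\ge1$, we say that $c$ has *type* $(s,M)$ if $|c_e|\le M$ for all $e\in E_0$, and $E_0$ is the union of at most $s$ induced stars of $G$, on each of which $c$ is constant.

**Lemma 3.2.** *Let $c$ have type $(s,M)$. Then $G$ is an induced subgraph of a graph $G^+$ that has $O_b(s+M)$ further nodes and the following property. An edge weighting $\mu$ of $G$ extends to a weighting of $G^+$ in which all full cliques not contained in $G$ have weight zero if and only if $\mu|_{E_0}=\lambda c$ for some $\lambda\in\mathbb R$.*

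*Proof.* We enlarge the graph in steps, never adding an edge between existing nodes. At each step, we require the newly created full cliques to have weight zero. We use two operations.

(A) Let $U$ induce a star. Add a clique $Z$ of $b$ new nodes, all joined to $U$. For each edge $uv$ of the star, Lemma 3.1 applies to $Z\cup\{u,v\}$. So a weighting can be extended only if it vanishes on the star. In that case, the extension by zero works.

(B) Let $U$ induce a bipartite graph with non-empty sides $U_1,U_2$. Add a clique $X$ of $b-2$ new nodes, all joined to $U$. The new full cliques are the sets $X\cup e$, where $e$ is an edge of the bipartite graph. Then apply (A) to each star $\{x\}\cup U_j$ with $x\in X$ and $j\in\{1,2\}$. This forces weight zero on all edges between $X$ and $U$, and the remaining conditions read $\mu_e=-\mu(X)$. Since $b\ge4$, the set $X$ contains an edge, so $\mu(X)$ can take any value. Thus a weighting can be extended if and only if it is constant on the edges of the bipartite graph.

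Now start from $G$, and label each $e\in E_0$ with $c_e$. Add isolated edges $e_i$ for $-M\le i\le M$. For each of the triples

$$(i,0,-i)\quad(0\le i\le M),\qquad (i,1,-i-1)\quad(0\le i<M),$$

add a separate copy of $K_b$. Label three of its edges with the entries of the triple and the other edges with 0. Finally, let $B$ run through the given stars and the single edges of these copies. If $B$ has label $i$, apply (B) to the nodes of $B$ together with the endpoints of $e_i$.

The operations (B) say precisely that every edge with label $i$ has the same weight $\lambda_i$ as $e_i$. The copies of $K_b$ then say that $\lambda_0=0$, $\lambda_{-i}=-\lambda_i$ and $\lambda_{i+1}=\lambda_i+\lambda_1$. These conditions are equivalent to $\lambda_i=i\lambda_1$ for all $i$. □

For $z\in\mathbb R^F$, we regard $(z,c)$ as an edge weighting of $G$, and we define

$$\Pi(G,c)=\{z\in\mathbb R^F\mid (z,c)(C)\ge0\text{ for all full cliques }C\text{ of }G\}.$$

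**Theorem 3.1.** ("Lifting from prescribed coefficients"). *Let $G^+$ be as in Lemma 3.2, with at most $n$ nodes. Then $\Pi(G,c)$ has at most $f(n,b)$ vertices.*

*Proof.* We may assume that there are at least two vertices. Let $z$ be one of them, and extend $(z,c)$ to a weighting $\mu$ of $G^+$ as in Lemma 3.2. Then $\mu(C)\ge0$ for all full cliques of $G^+$, and those of weight zero span a face $Q_z$ of $Q(G^+)$. This face is proper. Otherwise all constraints of $\Pi(G,c)$ would be tight at $z$, and $z$ would be the only vertex.

Let $\nu$ be any weighting of $G^+$ that gives weight zero to all cliques in $Q_z$. These include the full cliques not contained in $G$, so $\nu|_{E_0}=\lambda c$ for some $\lambda$. Therefore $\nu|_F-\lambda z$ solves the homogeneous version of every constraint that is tight at $z$. As $z$ is a vertex, $\nu|_F=\lambda z$. It follows that $\nu(C)=\lambda\mu(C)$ for every full clique of $G^+$.

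By Section 2.1, the affine functions on $Q(G^+)$ that vanish on $Q_z$ thus form a one-dimensional space. So $Q_z$ is a facet of $Q(G^+)$. Distinct vertices have distinct sets of tight constraints and hence give distinct facets. □

**3.1. Ranked clique inequalities.** Before using Theorem 3.1, we describe an explicit class of facets. It gives a weaker count, but applies also when $b$ grows with $n$.

Let $m\ge2$. Partition $V$ into sets $S$, $R$ and *groups* $T_1,\dots,T_g$ of size $m$, and let $T=T_1\cup\dots\cup T_g$. For each $i\in R$, choose a *ranking* $\pi_i:T\to\{0,\dots,m-1\}$ that is bijective on every group. Put $a_j=1$ on $S$, $a_j=2$ on $T$, and $a_j=3-4m$ on $R$. The *ranked clique inequality* is

$$\sum_{j\in V}\frac{a_j(5-a_j)}2x_j-\sum_{\{i,j\}\in E}a_ia_jy_{ij}+\sum_{\beta=1}^gy(T_\beta)-\sum_{i\in R,\,j\in T}\pi_i(j)y_{ij}\ \le\ 3. \tag{2}$$

For $R=\emptyset$ and $g=1$, this is the generalized clique inequality of Hunting *et al.* with $\alpha=2$. A node of $R$ shifts the size of the tight cliques, as the distinguished node does in their $i$-clique inequality. The rankings are the greedy vectors of Edmonds [1970] for the set function $A\mapsto\binom{|A|}2$.

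**Theorem 3.2.** *If $R\ne\emptyset$, $|S|\ge8m-4$ and $b\ge8m-2$, then (2) defines a facet of $CP_b^n$.*

*Proof.* For $C\subseteq V$, put $u=\sum_{j\in C}a_j$, $t_\beta=|C\cap T_\beta|$ and $t=|C\cap T|$. The slack of (2) at $C$ is

$$\Phi(C)=\frac{(u-2)(u-3)}2-\sum_\beta\binom{t_\beta}2+\sum_{i\in C\cap R}\ \sum_{j\in C\cap T}\pi_i(j).$$

The first term is nonnegative because $u$ is an integer. If $C$ contains some $i\in R$, then $\sum_{j\in C\cap T_\beta}\pi_i(j)\ge\binom{t_\beta}2$ for all $\beta$. If $C\cap R=\emptyset$ and $t\ge2$, then $u-2\ge2t-2\ge t$, so the first term is at least $\binom t2$. If $t\le1$, the second term vanishes. Thus $\Phi\ge0$.

Let $\Psi$ be an affine function of $(x,y)$ that vanishes on all tight cliques of size at most $b$. Since $\Phi(\emptyset)=3$, we may subtract a multiple of $\Phi$ and assume $\Psi(\emptyset)=0$. It suffices to show that all coefficients of $\Psi$ now vanish.

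(i) All pairs and triples in $S$ are tight. Subtracting the equation of a triple from those of its three pairs shows that any three node coefficients in $S$ sum to zero. As $|S|\ge4$, they all vanish, and so do the coefficients on $E(S)$.

(ii) For $j\in T$, the set $\{j\}$ is tight. So is $\{j,j'\}$ if $j'$ lies in $S$ or in the group of $j$. Hence the coefficients of these nodes and edges vanish.

(iii) For $i\in R$, the node $i$ together with any $4m-1$ or $4m$ nodes of $S$ is tight. Hence the coefficients of $i$ and of its edges to $S$ vanish.

(iv) Take $i\in R$, initial segments of two groups in the order $\pi_i$ with $t$ nodes in total, and $4m-2t$ nodes of $S$. This set is tight. Using just one segment, we find that the coefficients of the edges from $i$ to $T$ vanish. Letting both segments grow, we find the same for the edges between different groups.

(v) Two nodes of $R$ together with $8m-4$ nodes of $S$ form a tight set. This settles the edges inside $R$. □

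Different rankings give different facets, so a single partition of $V$ yields $(m!)^{g|R|}$ of them.

**Remark 3.1.** *For a given partition, a most violated inequality (2) is found by sorting the values $y_{ij}$ within each group, separately for each $i\in R$. This applies to fractional points as well as to Lagrangian solutions.*

## 4. Covering polyhedra with many vertices

Let $w\ge2$, and let $\mathcal P_1,\dots,\mathcal P_L$ be partitions of a finite set $F$ into sets of size $w$. Put $h_l=(w+1)^{L+1-l}$ for $1\le l\le L+1$, and consider the polyhedron

$$\Gamma=\Big\{\xi\in\mathbb R^F\ \Big|\ \xi\ge0,\quad \sum_{e\in P}\xi_e\ge h_l\ \text{ for all }P\in\mathcal P_l,\ 1\le l\le L\Big\}. \tag{3}$$

A *run* is a sequence $F=F_0\supseteq F_1\supseteq\dots\supseteq F_L$ obtained as follows. In round $l$, we call $P\in\mathcal P_l$ *intact* if $P\subseteq F_{l-1}$. We delete exactly one element from each intact set, and $F_l$ is what remains. Runs imitate the choices made in a pulling triangulation (*cf.* Stanley [1980]).

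**Lemma 4.1.** *The polyhedron $\Gamma$ has at least as many vertices as there are runs.*

*Proof.* Given a run, consider the equations

$$\xi_e=0\quad(e\in F_L),\qquad\sum_{e\in P}\xi_e=h_l\quad(P\text{ intact in round }l).$$

If $e$ is deleted from $P$ in round $l$, then the other $w-1$ elements of $P$ belong to $F_l$. So the system is triangular and has a unique solution $\xi$. By downward induction on $l$, these other elements have values in $[0,h_{l+1}]$, and

$$2h_{l+1}=h_l-(w-1)h_{l+1}\le\xi_e\le h_l\qquad\text{for }e\in F_{l-1}\setminus F_l. \tag{4}$$

A set $P\in\mathcal P_l$ that is not intact contains an element deleted before round $l$. By (4), this element has value at least $h_l$. So $\xi$ lies in $\Gamma$ and is a vertex. Finally, (4) gives $F_l=\{e\mid\xi_e\le h_{l+1}\}$, so $\xi$ determines the run. □

Every deletion offers $w$ choices. We therefore want most elements to be deleted eventually, and we achieve this by a simple form of the random method of Rödl [1985]. Define

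$$\rho_0=1,\qquad\rho_l=\rho_{l-1}-\rho_{l-1}^w/w.$$

This sequence is nonnegative and decreasing. Its limit $\rho$ satisfies $\rho^w=0$, so $\rho_l\to0$.

**Lemma 4.2.** *Let $\mathcal P_1,\dots,\mathcal P_L$ be independent random partitions of $F$ into sets of size $w$. Assume that, for each $l$, any two distinct elements lie in a common set of $\mathcal P_l$ with probability at most $\delta$. Then some outcome of the partitions admits at least $w^{(1-\rho_L-A\delta)|F|}$ runs, where $A$ depends only on $w$ and $L$.*

*Proof.* Generate a run by making all choices uniformly and independently. We claim that, for every $H\subseteq F$,

$$\Pr[H\subseteq F_l]=\rho_l^{|H|}+O(\delta), \tag{5}$$

with a constant depending only on $w$, $l$ and $|H|$.

This is clear for $l=0$. For $l\ge1$, let $P_e$ be the set of $\mathcal P_l$ containing $e$. With probability at least $1-|H|^2\delta$, the sets $P_e$, $e\in H$, are distinct and hence disjoint. Fix such an outcome of $\mathcal P_l$. Given also $F_{l-1}$, the probability of $H\subseteq F_l$ is

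$$\prod_{e\in H}\Big(\mathbf 1[e\in F_{l-1}]-\frac1w\mathbf 1[P_e\subseteq F_{l-1}]\Big)=\sum_{J\subseteq H}\Big(-\frac1w\Big)^{|J|}\mathbf 1[H_J\subseteq F_{l-1}].$$

Here $H_J=H\cup\bigcup_{e\in J}P_e$ has $|H|+(w-1)|J|$ elements. Since $F_{l-1}$ is independent of $\mathcal P_l$, the induction hypothesis applies to each $H_J$. The expectation of the sum is therefore $(\rho_{l-1}-\rho_{l-1}^w/w)^{|H|}+O(\delta)$, which proves (5).

By (5) with $|H|=1$, the number $\Delta$ of deleted elements satisfies $\mathbb E\Delta\ge(1-\rho_L-A\delta)|F|$. Given the partitions, a particular run with $\Delta$ deletions has probability $w^{-\Delta}$. So the expected number of runs equals $\mathbb E\,w^\Delta$, which is at least $w^{\mathbb E\Delta}$ by Jensen's inequality. □

## 5. The number of facets

We will realize a translate of $\Gamma$ as a polyhedron $\Pi(G,c)$. A single node of $G$ has to select the cliques of many covering constraints and disregard all other cliques. It does so through the square of a linear equation, which can be expressed by edge weights (a device also used by Abboud *et al.* [2014]). We need the following result of Wilson [1975].

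**Proposition 5.1.** *For every $k\ge3$, there are arbitrarily large $r$ for which $\{1,\dots,r\}$ has a family of $k$-subsets, called blocks, such that each pair of elements lies in exactly one block.* ◇

**Theorem 5.1.** *The inequalities (1) hold for every fixed $b\ge4$.*

*Proof.* The upper bound follows from Proposition 2.1. For the lower bound, put

$$k=b-1,\qquad w=\binom k2,\qquad N=3(b-2)\ge6.$$

Fix $L$, and fix $r$ and the blocks as in Proposition 5.1. Let $p>r$ be a prime and $q=p^N$. Constants in the $O$-notation may depend on $b$, $r$ and $L$, but not on $p$.

*The partitions.* For $1\le i\le r$, let $W_i=\{i\}\times\{0,\dots,p-1\}^N$. Let $F$ be the edge set of the complete $r$-partite graph with these parts. Define the nonnegative integer vectors

$$\varphi(i,v)=(v,\ iv,\ \dots,\ i^{k-3}v)\in\mathbb Z^{N(k-2)}.$$

A *transversal* of a block $I$ is a set $K$ consisting of one node from each $W_i$, $i\in I$. We write $\varphi(K)=\sum_{u\in K}\varphi(u)$. For $t\in(\mathbb Z/p\mathbb Z)^{N(k-2)}$, let $\mathcal K(t)$ be the set of all transversals $K$ of blocks with $\varphi(K)\equiv t\pmod p$.

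Every edge of $F$ lies in exactly one member of $\mathcal K(t)$. Indeed, the edge determines the block, and the other $k-2$ nodes solve a Vandermonde system that is invertible modulo $p$. So the sets $E(K)$, $K\in\mathcal K(t)$, partition $F$ into sets of size $w$.

Two distinct edges cover at least three nodes and thus lie in at most $q^{k-3}$ common transversals. For uniformly random $t$, each of these belongs to $\mathcal K(t)$ with probability $q^{-(k-2)}$. So Lemma 4.2 applies with $\delta=1/q$. Together with Lemma 4.1, it yields $t_1,\dots,t_L$ such that the polyhedron

$$\Gamma=\{\xi\in\mathbb R^F\mid\xi\ge0,\ \ \xi(K)\ge h_l\text{ for all }K\in\mathcal K(t_l),\ 1\le l\le L\}$$

has at least $w^{(1-\rho_L-O(1/q))|F|}$ vertices.

*The graph.* We obtain $G$ from the $r$-partite graph by adding two kinds of nodes. The edges in $F$ are free, and all added edges are prescribed.

For each $l\le L$, each block $I$, and each integer vector $\tau$ that equals $\varphi(K)$ for some transversal $K\in\mathcal K(t_l)$ of $I$, we add a *selector* $(l,I,\tau)$. It is joined to all nodes of the parts $W_i$, $i\in I$. Its edge to $u\in W_i$ has weight

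$$h_1\big(\|\varphi(u)\|^2-2\tau\cdot\varphi(u)\big)+\begin{cases}h_1\|\tau\|^2-h_l&\text{if }i=\min I,\\0&\text{otherwise.}\end{cases}$$

Given $l$, each coordinate of $\tau$ is $O(p)$ and has a fixed residue modulo $p$. So there are only $O(1)$ selectors.

Next, split each $v\in\{0,\dots,p-1\}^N$ into triples $v^{(1)},\dots,v^{(b-2)}$. For $1\le i<j\le r$, $1\le\sigma\le b-2$ and $\alpha\in\{0,\dots,p-1\}^3$, we add a *probe* $(i,j,\sigma,\alpha)$. With $\gamma_{ij}=1+ij+\dots+(ij)^{k-3}$, the probe is joined

- to each node $(i,v)$ with $v^{(\sigma)}=\alpha$, with weight 0;
- to each node $(j,v')$, with weight $-2h_1\gamma_{ij}\,\alpha\cdot v'^{(\sigma)}$;
- to each probe $(i,j,\sigma',\alpha')$ with $\sigma'\ne\sigma$, with weight 0.

This defines $G$ and $c$. There are $O(p^3)$ added nodes, and all prescribed weights are integers of size $O(p^2)$. The neighbors of an added node fall into $b-1$ stable sets. Splitting these further by weight, we see that $c$ has type $(O(p^5),O(p^2))$.

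*The polyhedron.* Substitute

$$z_{uu'}=2h_1\,\varphi(u)\cdot\varphi(u')+\xi_{uu'}\qquad(uu'\in F).$$

Selectors are adjacent neither to each other nor to probes. So a full clique of $G$ is of one of three kinds.

(i) It contains a probe, belonging to the pair $i<j$, say. To reach size $b$, it must consist of nodes $u=(i,v)$ and $u'=(j,v')$ and the $b-2$ probes $(i,j,\sigma,v^{(\sigma)})$. Every edge $uu'\in F$ occurs in such a clique. Since $\varphi(u)\cdot\varphi(u')=\gamma_{ij}\,v\cdot v'$, the constraint of this clique is $\xi_{uu'}\ge0$.

(ii) It consists of a selector $(l,I,\tau)$ and a transversal $K$ of $I$. Its constraint is

$$\xi(K)\ge h_l-h_1\|\varphi(K)-\tau\|^2.$$

The cliques with $\varphi(K)=\tau$ give exactly the covering constraints of $\Gamma$. If $\varphi(K)\ne\tau$, the right-hand side is at most zero, and the constraint follows from (i).

(iii) It contains no added node. Since $\varphi\ge0$, its constraint again follows from (i).

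Hence $\Pi(G,c)$ is a translate of $\Gamma$.

*The count.* The graph $G^+$ of Lemma 3.2 has at most $rp^N+Bp^5$ nodes, where $B$ depends only on $b$, $r$ and $L$. Given a large $n$, take the largest prime $p$ for which this bound is at most $n$. As $N\ge6$ and the ratio of consecutive primes tends to 1, we have $rq=(1-o(1))n$. Therefore

$$|F|=\binom r2q^2=\Big(1-\frac1r-o(1)\Big)\binom n2.$$

Theorem 3.1 now gives

$$\liminf_{n\to\infty}f(n,b)^{1/\binom n2}\ \ge\ w^{(1-\rho_L)(1-1/r)}.$$

Since $L$ and $r$ can be taken arbitrarily large, the theorem follows. □

Combining this theorem with the ranked clique inequalities, we obtain the order of $\log f(n,b)$ for every $b\ge4$.

**Corollary 5.1.** *There are absolute constants $c_1,c_2>0$ such that $b^{c_1n^2}\le f(n,b)\le b^{c_2n^2}$ whenever $4\le b\le n$.*

*Proof.* The upper bound follows from Proposition 2.1. If $b\ge16$ and $n\ge32$, apply Theorem 3.2 with

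$$m=\lfloor\min(b/8,\,n/16)\rfloor,\qquad g=\lfloor n/(4m)\rfloor,\qquad|R|=\lfloor n/4\rfloor.$$

Then $|S|\ge n/2\ge8m$, and both $gm$ and $|R|$ are at least $n/5$. Moreover, $m\ge\max(2,b/32)$ implies $m^6\ge b$. Using $m!\ge m^{m/2}$, we find

$$f(n,b)\ge(m!)^{g|R|}\ge m^{n^2/50}\ge b^{n^2/300}.$$

Theorem 5.1 covers $4\le b<16$ for large $n$. The finitely many remaining pairs have $f(n,b)\ge2$ and are covered by decreasing $c_1$. □

The closeness of the two bounds in (1) also limits what canonical extension from smaller graphs can deliver.

**Corollary 5.2.** *Fix $b\ge4$ and $\theta>0$ with $\theta^2<\log\binom{b-1}2\big/\log\binom b2$. As $n\to\infty$, only a fraction $2^{-\Omega(n^2)}$ of the facets of $CP_b^n$ are canonical extensions of facets on at most $\theta n$ nodes.*

*Proof.* There are at most $2^n$ choices for the smaller node set. By Proposition 2.1, each contributes at most $\binom b2^{(\theta^2+o(1))d}$ facets. Compare this with the lower bound in (1). □

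For example, one may take $\theta=0.78$ for $b=4$ and $\theta=0.98$ for $b=20$.

**Remark 5.1.** *Theorem 5.1 is asymptotic in $n$ for fixed $b$, and its facets are not given explicitly. It leaves open where the growth rate lies between $\binom{b-1}2$ and $\binom b2$.*
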